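# Removing All-Policy Concentrability from Off-Policy Error Propagation via Trimmed Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for off-policy Q-iteration multiply the Bellman error on the data by a concentrability coefficient that ranges over every policy the backups may select. Constraining the backups lowers this coefficient but introduces bias, and the best constraint is unknown. We show how to attain the best trade-off without knowing it. Our method estimates by regression where the current policy goes, and assigns a negative value to the small fraction of the data that the policy overuses most. Its loss against any comparator is linear in the horizon and depends on the coverage of that comparator alone, although every approximation error is measured only on the data. If the visitation estimates are wrong, the guarantee falls back to an all-policy bound, still linear in the horizon. We prove that every term of the bound is necessary, up to one logarithmic factor. In particular, Bellman backups alone cannot give such a guarantee.

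## 1 Introduction

A supervised learner is accurate on its training distribution and may be arbitrarily wrong elsewhere. This is the central difficulty in learning a policy from a static dataset: improving the policy changes the states it visits, and optimization favors the states whose values are overestimated.

Kumar, Fu, Tucker and Levine [1] address this by restricting the maximization in the Bellman backup to a policy set $\Pi$. Their main result, Theorem 4.1 of [1], bounds the limiting loss of the resulting Q-iteration by

$$
\frac{\gamma}{(1-\gamma)^2}\,C(\Pi)\,\delta+\frac{\alpha(\Pi)}{1-\gamma}. \tag{1}
$$

Here $\delta$ is the Bellman error on the data, $C(\Pi)$ is the concentrability of the whole set, and $\alpha(\Pi)$ measures its bias. One poorly covered policy in $\Pi$ can make (1) vacuous, even if an optimal policy is well covered. The authors leave open the design of methods that constrain state distributions directly.

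We give such a method and a sharp replacement for (1). Besides Bellman backups, the method uses *flow updates*, which are regressions on the same transitions read in the opposite direction. Let $H=1/(1-\gamma)$, and let $\zeta$ be the error of the flow updates beyond a tolerance set by $\delta$. In the limit of many iterations, the method returns a stationary policy $\hat\pi$ such that, for all $\pi\in\Pi$,

$$
J(\pi)-J(\hat\pi)\;\le\;H\Big[\,7\,C_\delta(\pi)\,\delta+\min\{C_\delta(\Pi)\,\delta,\;2H\zeta\}\Big]. \tag{2}
$$

The coefficient $C_\delta(\pi)$ measures the coverage of the single policy $\pi$, and $C_\delta(\Pi)$ is its supremum over $\Pi$.

With no assumption on the flow updates, (2) gives a bound of the form (1) with one factor of $H$ removed. With flow updates as accurate as the backups, the all-policy coefficient disappears, and one run matches the best choice of constraint set. We also prove matching lower bounds. They show that without flow updates, a Bellman error that is exponentially small in $H$ can cost a constant fraction of the return, even when the optimal policy has density ratio at most 6.

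## 2 Related Work

The analysis behind (1) goes back to Munos [2] and Farahmand et al. [3]. Linear dependence on the horizon is known for non-stationary policies [4], minimax Bellman-residual methods [5], and KL-regularized iteration [6]. Xi and Xie [7] determine the optimal horizon dependence of the sample complexity under Bellman completeness and all-policy concentrability. When errors are measured on the data, all of these results need the *learned* policy to be covered. Our contribution concerns that requirement, and we do not claim the linear horizon by itself as new.

Pessimistic methods need coverage of the comparator only, but ask more of the function approximator. Jin et al. [8] use known pointwise error bounds. Xie et al. [9] and Cheng et al. [10] optimize a pessimistic objective over a function class, and their realizability error is a supremum over the distributions of all policies. Controlling that supremum by an error on the data brings back all-policy concentrability. Liu et al. [11] discard pairs whose estimated probability under the data is below a threshold. Their bound scales inversely with the threshold, and hence with the number of pairs retained. Linear-programming methods [12, 13] assume a class containing the density ratio of a target policy and solve a saddle-point or constrained problem over it.

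The closest algorithm is that of Huang, Chen and Jiang [14]. They estimate occupancies by regression, clip them recursively at prescribed thresholds, and optimize by evaluating every policy in a class. A gradient version [15] needs further conditions for global optimality. The underlying flow regression also appears in [16, 17].

To our knowledge, (2) is the first comparator-only bound that uses only black-box regressions, measures all errors on the data, and needs a number of regressions independent of the numbers of states and policies. We also know of no earlier bound that keeps the all-policy guarantee when the density estimates fail, or of a lower bound matching this interpolation.

We borrow three further ideas. Running a no-regret actor at each state against pessimistic critics follows [18, 9]. Halting at a negative value appears in [19]. Hiding labels in a large state space is the lower-bound technique of [20], also used in [21, 22]. The new ingredient in the upper bound is to trim a fixed amount of *data* rather than clip at a fixed *ratio*, and to let the trimmed mass pay for the errors on the rest.

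## 3 Background

Consider an MDP $(\mathcal S,\mathcal A,P,R,\rho_0,\gamma)$ with rewards in $[0,1]$. The sets $\mathcal S$ and $\mathcal A$ are finite, with $|\mathcal A|\ge2$. No bound depends on $|\mathcal S|$. The data distribution on $\mathcal S\times\mathcal A$ is $\mu$.

We write $\langle x,g\rangle$ for the integral of a function $g$ against a measure $x$, and $|x|_1$ for the sum of the absolute values of the entries of $x$. A stationary policy $\pi$ has value functions $V^\pi$ and $Q^\pi$, return $J(\pi)=\langle\rho_0,V^\pi\rangle$, and occupancy
$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s,\,a_t=a).$$
The optimal return is $J^*$.

The *backup* of a function $V$ and the *flow update* of a measure $x$ are

$$
\mathcal BV=R+\gamma PV,\qquad
(\mathcal F^\pi x)(s',a')=\Big[(1-\gamma)\rho_0(s')+\gamma\sum_{s,a}x(s,a)P(s'|s,a)\Big]\pi(a'|s').
$$

We have $Q^\pi=\mathcal BV^\pi$ and $d^\pi=\mathcal F^\pi d^\pi$. Integrating any $V$ against the second equation gives

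$$
J(\pi)-\langle\rho_0,V\rangle=H\,\mathbb E_{(s,a)\sim d^\pi}\big[\mathcal BV(s,a)-V(s)\big]. \tag{3}
$$

A constraint set is a product $\Pi=\prod_s\Pi(s)$ of nonempty closed convex sets of action distributions. It may contain all stationary policies. The backup of [1] maximizes separately at each state, so it is unchanged when its policy set is replaced by the smallest such product containing it.

Errors are measured in a *monotone seminorm* $\|\cdot\|$, meaning that $|f|\le|g|$ implies $\|f\|\le\|g\|$. Examples are the $L_p(\mu)$ norms and the error measure of [1],
$$\|g\|_\Pi=\mathbb E_{s\sim\mu}\max_{\pi\in\Pi}\mathbb E_{a\sim\pi(\cdot|s)}|g(s,a)|.$$
For a measure $x\ge0$, let $\|x\|_*=\sup\{\langle x,g\rangle: g\ge0,\ \|g\|\le1\}$. For $L_p(\mu)$ this is the $L_q(\mu)$ norm of $x/\mu$, where $1/p+1/q=1$.

## 4 Out-of-Distribution States in Policy Evaluation

A backup error of size $\delta$ can have mean as large as $\delta\|d^\pi\|_*$ under the occupancy of $\pi$. Restricting actions does not prevent this, because many individually plausible actions can concentrate the state distribution on a rare set.

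We do not try to bound $\|d^\pi\|_*$. Instead, we add a deliberate negative error of size $O(\delta)$ and place it where it hurts the current policy most. It then outweighs the accidental errors for that policy. Since it is small on the data, it costs a well-covered comparator little.

### 4.1 Trimmed Backups

**Definition 4.1 (Trimming).** For a measure $y\ge0$ and a level $\tau>0$, let $\operatorname{trim}_\tau(y)$ be any maximizer of $\langle y,\kappa\rangle$ over functions $\kappa:\mathcal S\times\mathcal A\to[0,1]$ with $\|\kappa\|\le\tau$.

Let $\hat{\mathcal B}$ and $\hat{\mathcal F}^\pi$ denote approximate backups and flow updates. The first maps $[-H,H]$-valued functions to $[-H,H]$-valued functions. The second maps nonnegative measures of mass at most one to measures of the same kind. Their errors may be adversarial and may change between calls.

**Definition 4.2 (Trimmed evaluation).** Given a policy $\pi$, set $x_0=0$ and compute, for $t=1,\dots,M$,

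$$
y_t=\hat{\mathcal F}^\pi x_{t-1},\qquad \kappa_t=\operatorname{trim}_\tau(y_t),\qquad x_t=(1-\kappa_t)\,y_t. \tag{4}
$$

Then set $V_{M+1}=0$ and compute, for $t=M,\dots,1$,

$$
Q_t=(1-\kappa_t)\,\hat{\mathcal B}V_{t+1}-H\kappa_t,\qquad V_t(s)=\mathbb E_{a\sim\pi(\cdot|s)}Q_t(s,a). \tag{5}
$$

Return $\bar Q=\frac1M\sum_{t=1}^MQ_t$, $\ \bar V=\frac1M\sum_{t=1}^MV_t$, and $\hat J=\langle\rho_0,\bar V\rangle$.

**Definition 4.3 (Trimmed policy iteration).** For $k=1,\dots,K$, let

$$
\pi_k(\cdot|s)=\arg\max_{\nu\in\Pi(s)}\Big\{\lambda\sum_{j<k}\langle\nu,\bar Q_j(s,\cdot)\rangle+\operatorname{Ent}(\nu)\Big\},\qquad \lambda=\frac1H\sqrt{\frac{\ln|\mathcal A|}{K}}, \tag{6}
$$

where $\operatorname{Ent}$ is Shannon entropy. Let $(\bar Q_k,\bar V_k,\hat J_k)$ be the trimmed evaluation of $\pi_k$. The output $\hat\pi$ is a policy $\pi_k$ with the largest $\hat J_k$.

**Assumption 4.1 (Errors).** There are $\delta>0$ and $\zeta\ge0$ such that every call made satisfies

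$$
\|\hat{\mathcal B}V-\mathcal BV\|\le\delta,\qquad
|\hat{\mathcal F}^\pi x-\mathcal F^\pi x|_1\le\frac{\delta}{H}\,\|x\|_*+\zeta .
$$

The first condition is the Bellman error hypothesis of [1], applied to the backups that our method performs. Unlike [1], we do not need one function that bounds all the errors pointwise. The second condition allows the flow error to grow with the size of its input, at the relative accuracy $\delta/H$ of a backup. It always holds with $\zeta=2$.

**Definition 4.4 (Concentrability at scale $\delta$).** Let

$$
C_\delta(\pi)=\frac1\delta\max\big\{\langle d^\pi,g\rangle:\ 0\le g\le2H,\ \|g\|\le\delta\big\},\qquad C_\delta(\Pi)=\sup_{\pi\in\Pi}C_\delta(\pi).
$$

This coefficient is always finite and is at most $\|d^\pi\|_*$. For mean absolute errors it is at most $\|d^\pi/\mu\|_\infty$. For root-mean-square errors it is at most $(\mathbb E_\mu[(d^\pi/\mu)^2])^{1/2}$.

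**Theorem 4.1.** *Run trimmed policy iteration with $\tau=3\delta/H$. Under Assumption 4.1, simultaneously for all $\pi\in\Pi$,*

$$
J(\pi)-J(\hat\pi)\le H\Big[7\,C_\delta(\pi)\,\delta+\min\{C_\delta(\Pi)\,\delta,\ 2H\zeta\}\Big]+2H^2\Big(\frac1M+\sqrt{\frac{\ln|\mathcal A|}{K}}\Big).
$$

*Proof.* See Appendix B. ∎

To compare with (1), take $\|\cdot\|=\|\cdot\|_\Pi$. For a nonempty $\Pi'\subseteq\Pi$, let $c_{\Pi'}(t)$ be the least constant such that $\rho_0P^{\pi_1}\cdots P^{\pi_t}(s)\le c_{\Pi'}(t)\,\mu(s)$ for all states $s$ and all $\pi_1,\dots,\pi_t\in\Pi'$. Let $b(\Pi')=J^*-\sup_{\pi\in\Pi'}J(\pi)$. The first term of (1) is $\delta\sum_{t\ge1}t\gamma^tc_\Pi(t)$, and the second is the bound used in [1] for $b(\Pi)$.

**Corollary 4.2.** *Up to the last term of Theorem 4.1, which vanishes as $K,M\to\infty$, the following hold.*

*(i) For arbitrary flow updates,*
$$J^*-J(\hat\pi)\le 8\delta\sum_{t\ge0}\gamma^tc_\Pi(t)+b(\Pi).$$

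*(ii) If $\zeta\le\delta/H$, then*
$$J^*-J(\hat\pi)\le\inf_{\Pi'\subseteq\Pi}\Big\{9\delta\sum_{t\ge0}\gamma^tc_{\Pi'}(t)+b(\Pi')\Big\}.$$

*Proof.* See Appendix B. ∎

Part (i) replaces the weight $t$ in (1) by a constant. It includes a term for $t=0$, because an error at the initial state can change the first action. Part (ii) also minimizes over all constraint sets, including single policies. It remains informative when $C(\Pi)=\infty$.

## 5 Trimmed Regression for Policy Improvement (TRIM)

Theorem 4.1 holds for any $\mu$. We now implement the method by regression when $\mu=d^\beta$ for a known behavior policy $\beta$, and the policies in $\Pi$ use only actions in the support of $\beta$. Measures are stored as densities with respect to $\mu$, so the state density of the data is never needed.

A backup is the usual regression of $r+\gamma V(s')$ on $(s,a)$.

For a flow update of $x=v\mu$, draw an input $z$ and a label $\ell$ as follows. With probability $1-\gamma$, take $z\sim\rho_0$ and $\ell=1$. Otherwise take a data transition $(s,a,s')$ and set $z=s'$ and $\ell=v(s,a)$. Since $\mu=\mathcal F^\beta\mu$, the input $z$ follows the state marginal of $\mu$. With $u(s)=\mathbb E[\ell\,|\,z=s]$, the density of $\mathcal F^\pi x$ is $u(s)\pi(a|s)/\beta(a|s)$.

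A nonnegative fit $\hat u$ therefore has flow error $\mathbb E_\mu|\hat u-u|$, however large $\pi/\beta$ is. If the fitted measure has mass above one, rescaling it to mass one at most doubles this error. Any error from estimating $\beta$ can be counted in $\zeta$.

Trimming has a closed form. For $L_1(\mu)$ and $y=w\mu$, the function $\kappa$ is the indicator of the fraction $\tau$ of the data on which $w$ is largest, with ties split fractionally. For $L_p(\mu)$ with $1<p<\infty$, it is $\min\{1,(w/B)^{1/(p-1)}\}$, with $B$ chosen so that $\|\kappa\|=\tau$. Indeed, this choice maximizes $w\kappa-B\kappa^p/p$ pointwise. If the whole support of $w$ fits within the budget, all of it is trimmed.

> **Algorithm 1: TRIM for mean absolute errors**
>
> **Input:** relative accuracy $\eta\le1/3$. Set $M=\lceil1/\eta\rceil$ and $K=\lceil\eta^{-2}\ln|\mathcal A|\rceil$.
>
> For $k=1,\dots,K$:
> 1. Compute $\pi_k$ by (6).
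> 2. Set $v_0=0$. For $t=1,\dots,M$, fit the density $w_t$ of $\mathcal F^{\pi_k}(v_{t-1}\mu)$, let $\kappa_t$ mark the fraction $3\eta$ of the data with the largest $w_t$, and set $v_t=(1-\kappa_t)w_t$.
> 3. Run the backups (5) and average them to obtain $\bar Q_k$ and $\hat J_k$.
>
> **Output:** the policy $\pi_k$ with the largest $\hat J_k$.

We treat scalar expectations under $\mu$ and $\rho_0$ as exact. The trimming level needs little precision: any level in $[\tau,2\tau]$ gives Theorem 4.1 with 13 in place of 7, by the same proof.

**Corollary 5.1.** *Suppose that each regression in Algorithm 1 estimates its conditional mean with mean absolute error at most $\eta L/2$ on its own input distribution. Here $L$ is the label bound: $H$ for a backup, and $\max\{1,\|v\|_\infty\}$ for a flow update. Then, for all $\pi\in\Pi$ and all $B\ge1$,*
$$
J(\pi)-J(\hat\pi)\le H^2\Big[13B\eta+14\,\big|(d^\pi-B\mu)_+\big|_1\Big].
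$$

*Proof.* See Appendix B. ∎

The algorithm does not know $B$, and nothing is assumed about any fit away from its training distribution. One of the two factors of $H$ is the scale of the values.

## 6 Lower Bounds

In this section $\|\cdot\|$ is the $L_1(\mu)$ norm and $\Pi$ contains all stationary policies. A *learner with budget $n$* knows $\gamma,\rho_0,\beta,\mu,\delta$ and $\zeta$. It receives $n$ independent transitions from $\mu$, makes at most $n$ adaptive calls to $\hat{\mathcal B}$ and $\hat{\mathcal F}$, and outputs a stationary policy. It may be randomized. The budget can be arbitrarily large, but it does not grow with the number of states. Trimmed policy iteration is such a learner.

**Theorem 6.1.** *Fix $\gamma$, $\delta>0$, $\zeta>0$, and a learner with any finite budget. In each case below there is an MDP with $\mu=d^\beta$, together with answers satisfying Assumption 4.1, that has the stated properties.*

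*(a) Given $C^*\ge3$, every policy satisfies $d^\pi\le C^*\mu$, the flow updates are exact, and*
$$\mathbb E[J^*-J(\hat\pi)]\ge\tfrac14H\min\{1,\,C^*\delta\}.$$

*(b) Given an integer $3\le m\le H/2$, an optimal policy satisfies $d^{\pi^*}\le6\mu$, every policy satisfies $d^\pi\le12\cdot2^m\mu$, and*
$$\mathbb E[J^*-J(\hat\pi)]\ge\tfrac1{600}H\min\{1,\ 2^m\delta,\ H\zeta/m\}.$$

*Proof.* See Appendix C. ∎

Consider the problems in which an optimal policy has density ratio at most $C^*$ and all policies have ratio at most $C=12\cdot2^m$, where $6\le C^*\le C$ and $3\le m\le H/2$. Theorems 4.1 and 6.1 show that the best achievable worst-case loss is

$$
H\min\big\{1,\ C^*\delta+\min\{C\delta,\ H\zeta\}\big\},
$$

up to absolute constants and a factor of $\log C$ in the term $H\zeta$.

For a learner that makes no flow updates, part (b) applies with $\zeta=1$ and gives loss $\Omega(H\min\{1,C\delta\})$. Thus no constraint, penalty or ensemble built from backups and sampled transitions can remove the all-policy coefficient under the Bellman error hypothesis alone. With $m=\lfloor H/2\rfloor$ and $\delta=2^{-m}$, every such method loses $\Omega(H)$. Given flow updates with $\zeta\le\delta/H$, trimmed policy iteration has limiting loss $O(H2^{-H/2})$.

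## 7 Discussion and Future Work

The trade-off between concentrability and bias in (1) reflects missing information about where a policy goes. Accurate flow updates supply that information, and trimming turns it into a comparator-only guarantee. Inaccurate flow updates cost only a constant factor in the all-policy bound.

The result has limitations. Accuracy of the flow updates is an additional assumption in Corollary 4.2(ii), although Theorem 6.1 shows that it cannot simply be dropped. The learner needs an upper bound on the Bellman error, and its regression targets differ from those of Q-iteration. Like (1), our theorem concerns error propagation. It does not improve statistical rates under exact Bellman completeness, and we report no experiments.

Algorithm 1 uses $O(\eta^{-3}\ln|\mathcal A|)$ regressions, whereas Q-iteration converges geometrically. We leave open whether a number polylogarithmic in $1/\eta$ suffices, and whether the factor $\log C$ between our bounds can be removed.

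# Appendices

## A Properties of Trimmed Backups

The first lemma shows that the mass removed by trimming controls the dual norm of what remains.

**Lemma A.1.** *If $\kappa=\operatorname{trim}_\tau(y)$ and $x=(1-\kappa)y$, then $\tau\|x\|_*\le\langle y,\kappa\rangle$.*

*Proof.* Take $g\ge0$ with $\|g\|\le1$. Choose $\epsilon\in(0,1]$ with $\epsilon\tau g\le1$ everywhere, and set
$$\kappa'=(1-\epsilon)\kappa+\epsilon\tau g(1-\kappa).$$
Then $0\le\kappa'\le\kappa+(1-\kappa)=1$. The triangle inequality and monotonicity give $\|\kappa'\|\le(1-\epsilon)\tau+\epsilon\tau=\tau$. Hence $\langle y,\kappa'\rangle\le\langle y,\kappa\rangle$, which rearranges to $\tau\langle x,g\rangle\le\langle y,\kappa\rangle$. Take the supremum over $g$. ∎

For the next two lemmas, fix one trimmed evaluation of a policy $\sigma$ with $\tau=3\delta/H$, under Assumption 4.1. Denote its errors by
$$e_t=\hat{\mathcal B}V_{t+1}-\mathcal BV_{t+1},\qquad f_t=y_t-\mathcal F^\sigma x_{t-1}.$$
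The functions $Q_t$, $V_t$ and $\mathcal BV_{t+1}$ all take values in $[-H,H]$.

**Lemma A.2 (Pessimism without coverage).** $\hat J\le J(\sigma)+2H^2\zeta$.

*Proof.* Put $D_t=V_t-V^\sigma$ and $a_t=\gamma\langle x_t,PD_{t+1}\rangle$. Then $a_0=0$. Also $a_M\le0$, because $D_{M+1}=-V^\sigma\le0$.

By (5) and $Q^\sigma=\mathcal BV^\sigma$,
$$
Q_t-Q^\sigma=(1-\kappa_t)(\gamma PD_{t+1}+e_t)-\kappa_t(H+Q^\sigma).
$$
Integrate against $y_t\ge0$ and use $Q^\sigma\ge0$. Lemma A.1 shows that $\|x_t\|_*$ is finite and that $H\langle y_t,\kappa_t\rangle\ge3\delta\|x_t\|_*$. Therefore

$$
\langle y_t,Q_t-Q^\sigma\rangle\le a_t+\delta\|x_t\|_*-H\langle y_t,\kappa_t\rangle\le a_t-2\delta\|x_t\|_*. \tag{7}
$$

On the other hand, $y_t=\mathcal F^\sigma x_{t-1}+f_t$ and $|Q_t-Q^\sigma|\le2H$. Assumption 4.1 gives

$$
\begin{aligned}
\langle y_t,Q_t-Q^\sigma\rangle
&=(1-\gamma)\langle\rho_0,D_t\rangle+a_{t-1}+\langle f_t,Q_t-Q^\sigma\rangle\\
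&\ge(1-\gamma)\langle\rho_0,D_t\rangle+a_{t-1}-2\delta\|x_{t-1}\|_*-2H\zeta .
\end{aligned} \tag{8}
$$

Let $\Phi_t=a_t-2\delta\|x_t\|_*$. Inequalities (7) and (8) give
$$(1-\gamma)\langle\rho_0,D_t\rangle\le\Phi_t-\Phi_{t-1}+2H\zeta.$$
Since $\Phi_0=0$ and $\Phi_M\le0$, averaging over $t=1,\dots,M$ yields $(1-\gamma)(\hat J-J(\sigma))\le2H\zeta$. ∎

The last lemma does not use the accuracy of the flow updates.

**Lemma A.3 (Cost of trimming).** *For every stationary policy $\pi$,*

$$
J(\pi)-\hat J\le H\,\mathbb E_{d^\pi}\big[\bar Q(s,a)-\bar V(s)\big]+7HC_\delta(\pi)\delta+H^2/M. \tag{9}
$$

*Moreover,*

$$
\hat J\le J(\sigma)+HC_\delta(\sigma)\delta+H^2/M. \tag{10}
$$

*Proof.* Let
$$g_t=\mathcal BV_{t+1}-Q_t=-(1-\kappa_t)e_t+\kappa_t(\mathcal BV_{t+1}+H).$$
The first expression gives $|g_t|\le2H$. The second gives $-|e_t|\le g_t\le|e_t|+2H\kappa_t$. So the negative part of $g_t$ has seminorm at most $\delta$, and its positive part has seminorm at most $\delta+2H\tau=7\delta$. Applying Definition 4.4 to $(g_t)_-$ and to $(g_t)_+/7$ gives, for every $\pi$,

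$$
-C_\delta(\pi)\,\delta\le\langle d^\pi,g_t\rangle\le7C_\delta(\pi)\,\delta. \tag{11}
$$

The map $\mathcal B$ is affine and $V_{M+1}=0$, so
$$\mathcal B\bar V-\bar Q=\frac1M\sum_{t=1}^Mg_t+\frac\gamma MPV_1.$$
The last term has absolute value at most $H/M$. Substituting into (3),
$$
\Big|\,J(\pi)-\hat J-H\,\mathbb E_{d^\pi}[\bar Q-\bar V]-\frac HM\sum_{t=1}^M\langle d^\pi,g_t\rangle\Big|\le\frac{H^2}M .
$$
The upper bound in (11) now gives (9). For $\pi=\sigma$ we have $\mathbb E_{d^\sigma}[\bar Q-\bar V]=0$, and the lower bound in (11) gives (10). ∎

## B Error Propagation

We use the following bound for follow-the-regularized-leader [23, Theorem 2.11]. Suppose the losses are convex and $G$-Lipschitz on a convex set, and the regularizer $\psi$ is $\omega$-strongly convex in the same norm. Then the regret over $K$ rounds against any point $\nu$ of the set is at most $\psi(\nu)-\min\psi+KG^2/\omega$.

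**Proof of Theorem 4.1.** At each state, (6) is follow-the-regularized-leader on $\Pi(s)$ with $\psi=-\operatorname{Ent}/\lambda$. This regularizer is $(1/\lambda)$-strongly convex in $\ell_1$, and its range has length at most $(\ln|\mathcal A|)/\lambda$. The linear losses $-\bar Q_k(s,\cdot)$ are $H$-Lipschitz in $\ell_1$. Hence, for all $\pi\in\Pi$ and all $s$,

$$
\frac1K\sum_{k=1}^K\Big(\mathbb E_{a\sim\pi(\cdot|s)}\bar Q_k(s,a)-\bar V_k(s)\Big)\le\frac{\ln|\mathcal A|}{\lambda K}+\lambda H^2=2H\sqrt{\frac{\ln|\mathcal A|}K}.
$$

Average (9) over the $K$ evaluations and apply this inequality:

$$
J(\pi)-\max_k\hat J_k\le7HC_\delta(\pi)\delta+\frac{H^2}M+2H^2\sqrt{\frac{\ln|\mathcal A|}K}.
$$

The output $\hat\pi$ belongs to $\Pi$. Applying Lemma A.2 and (10) to its evaluation gives

$$
\max_k\hat J_k-J(\hat\pi)\le H\min\{C_\delta(\Pi)\delta,\ 2H\zeta\}+\frac{H^2}M .
$$

Add the last two inequalities. ∎

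**Proof of Corollary 4.2.** Let $\pi\in\Pi'\subseteq\Pi$ and $g\ge0$. The state marginal of $d^\pi$ is at most $(1-\gamma)\sum_t\gamma^tc_{\Pi'}(t)$ times that of $\mu$. Hence
$$\langle d^\pi,g\rangle\le(1-\gamma)\sum_{t\ge0}\gamma^tc_{\Pi'}(t)\,\|g\|_\Pi,
\qquad\text{so}\qquad HC_\delta(\pi)\le\sum_{t\ge0}\gamma^tc_{\Pi'}(t).$$

For (i), take $\Pi'=\Pi$ and use the first entry of the minimum in Theorem 4.1. For (ii), use the second entry. Since $c_{\Pi'}(t)\ge1$, it contributes at most $2H^2\zeta\le2H\delta\le2\delta\sum_t\gamma^tc_{\Pi'}(t)$. In both cases, take the supremum of $J(\pi)$ over $\Pi'$. ∎

**Proof of Corollary 5.1.** Use the $L_1(\mu)$ norm, for which $\|v\mu\|_*=\|v\|_\infty$, the maximum being over the support of $\mu$. Clipping a fitted backup to $[-H,H]$, or a fitted density at zero, does not increase its error. After rescaling, each flow error is at most $\eta\max\{1,\|v\|_\infty\}$. So Assumption 4.1 holds with $\delta=H\eta$ and $\zeta=\eta$, and Algorithm 1 uses $\tau=3\delta/H$.

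Since $d^\pi\le B\mu+(d^\pi-B\mu)_+$, we have
$$C_\delta(\pi)\,\delta\le B\delta+2H\,|(d^\pi-B\mu)_+|_1.$$
The remaining terms of Theorem 4.1 sum to at most $2H^2\eta+4H^2\eta$. Finally, $7B+6\le13B$. ∎

## C Proofs of the Lower Bounds

In both parts we draw an instance at random and bound the average loss from below. Some fixed instance then has at least that loss. Let $n$ be the learner's budget.

### C.1 Proof of Theorem 6.1(a)

Take $2n$ absorbing states and a uniform initial distribution. The actions are $0,1,2$, with $\beta(1|s)=\beta(2|s)=1/C^*$. All three actions have probability at least $1/C^*$, so $d^\pi\le C^*\mu$ for every $\pi$.

Let $\Delta=\min\{1,C^*\delta\}$. Independently at each state, choose one of the actions $1,2$ uniformly and give it reward $\Delta$. All other rewards are zero.

Answer each backup as if actions 1 and 2 both had reward $\Delta/2$. The error is $(\Delta/2)(2/C^*)\le\delta$. Answer flow updates exactly. No answer depends on the hidden choices.

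At least half of the states are absent from the sample. At each of them the learner's expected value is at most $H\Delta/2$, while the optimal value is $H\Delta$. The expected loss is therefore at least $H\Delta/4$. ∎

### C.2 Proof of Theorem 6.1(b)

**The instance.** Set
$$
\theta=\frac{2m}H\le1,\qquad \epsilon_0=\frac1{12}\min\Big\{1,\ 2^m\delta,\ \frac{H\zeta}m\Big\},\qquad \omega_j=\frac{2^{m-j}}{2^{m+1}-1}\quad(0\le j\le m).
$$
Fix a rational $\epsilon\in[\epsilon_0/2,\epsilon_0]$. The actions are 0 and 1. There is an initial state $s_\circ$, and there are two blocks of $S$ states each. We let $S\to\infty$ along values for which all the class sizes below are integers, with every other parameter fixed.

In each block, a fraction $\epsilon\omega_j$ of the states form the class of *level* $j$. These states are *active*. The remaining fraction $1-\epsilon$ form the *inactive* class. The assignment of states to classes is uniformly random in each block. One block, chosen uniformly, is the *trap*, and the other is *safe*.

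At $s_\circ$ the reward is zero, and action $a$ leads to a uniform state of block $a$. Inside a block, action $a$ has reward $a$, except that both actions have reward zero at level $m$. The state stays where it is with probability $1-\theta$. With probability $\theta$ it jumps to a uniformly chosen state of a destination set:

- In the safe block, the destination is the whole block.
- From an inactive state of the trap, it is the inactive class of the trap.
- From level $j$ of the trap, it is the trap's level $\min\{j+1,m\}$ under action 1, and its level $\max\{j-1,0\}$ under action 0.

The behavior policy is uniform at $s_\circ$ and takes action 1 with probability $1/3$ elsewhere.

**Coverage.** Since $\frac13\omega_j=\frac23\omega_{j+1}$, the uniform law on each block is invariant under $\beta$. Thus
$$\mu(s_\circ,a)=\frac{1-\gamma}2,\qquad \mu(s,a)=\frac{\gamma\,\beta(a|s)}{2S}\quad\text{in both blocks}.$$
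In particular, $\mu$ reveals neither the classes nor the trap.

Under any policy, the probability of being at an active trap state is at most $\epsilon$ at each time. Given that a jump occurs, it therefore lands on a specified active trap state with probability at most $\epsilon/(\epsilon\omega_mS)$. For any other block state, this probability is at most $1/S$. The jump probability $\theta$ depends on neither the state nor the action. By induction on time, every block state has probability at most $1/(\omega_mS)$. Hence $d^\pi/\mu\le6/\omega_m\le12\cdot2^m$.

The policy $\pi^*$ that enters the safe block and then always takes action 1 satisfies $d^{\pi^*}/\mu\le6$.

**Returns.** In the safe block the state is uniform under every policy. So $J(\pi^*)=\gamma H(1-\epsilon\omega_m)$, and no policy entering that block does better.

Now start at an active trap state, and let $j_t$ and $r_t$ be the level and the reward after $t$ steps. If $r_t=1$, the conditional drift of the level is $\theta$. If $r_t=0$, it is at least $-\theta$. Thus $\mathbb E[j_{t+1}-j_t]\ge\theta(2\,\mathbb Er_t-1)$. Also,
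$$\sum_{t\ge0}\gamma^t(j_{t+1}-j_t)=-j_0+(1-\gamma)\sum_{t\ge0}\gamma^tj_{t+1}\le m.$$
It follows that $\sum_t\gamma^t\,\mathbb Er_t\le H/2+m/(2\theta)=3H/4$.

A policy entering the trap therefore earns at most $\gamma H(1-\epsilon/4)$. Since $\omega_m\le1/15$ and $\gamma\ge5/6$, the policy $\pi^*$ is optimal, and entering the trap loses at least

$$
\gamma H\epsilon\Big(\frac14-\frac1{15}\Big)\ge\frac{H\epsilon}7. \tag{12}
$$

**The answers.** The *blind model* has safe dynamics in both blocks and reward $a$ at every block state. It does not depend on the classes or the trap. Answer each call using the blind model whenever that answer satisfies Assumption 4.1, and answer exactly otherwise. The *blind run* is the run, with the same sample and internal randomness, in which every answer comes from the blind model. We show that the two runs coincide with probability $1-o(1)$.

Condition on the trap, the sample, the learner's randomness, and the classes of the at most $2n$ states in the sample. All queries of the blind run are now fixed. The likelihood of the sample depends on the class assignment only through the sampled states, so the assignment of the remaining states is still uniform.

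Each class thus consists of at most $2n$ prescribed states and a sample without replacement of size $\Theta(S)$. For a fixed function bounded independently of $S$, its class mean minus its block mean has expectation $O(1/S)$ and variance $O(1/S)$. By Chebyshev's inequality this difference tends to zero in probability, uniformly over functions with a given bound. We apply this to finitely many queries and classes.

*Backups.* The blind reward has $L_1(\mu)$ error at most $\epsilon\omega_m\le\epsilon2^{-m}\le\delta/12$. The error in $\gamma PV$ is at most the largest difference between a class mean and the block mean of $V$ in the trap. This tends to zero in probability, so the blind answer is valid with probability $1-o(1)$.

*Flow updates.* If $\|x\|_*\ge2H/\delta$, the tolerance is at least 2 and the blind answer is valid. Otherwise, the function $s\mapsto S\sum_ax(s,a)$ is bounded by $H/\delta$ on the trap and has block mean at most 1. With probability $1-o(1)$, the measure $x$ then gives the active trap states mass at most $2\epsilon$.

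The true and blind transition laws differ in $\ell_1$ by at most $2\theta$ at active trap states, by $2\theta\epsilon$ at inactive trap states, and not at all elsewhere. The flow error is therefore at most
$$2\theta\cdot2\epsilon+2\theta\epsilon=\frac{12m\epsilon}H\le\zeta.$$
A union bound over the $n$ calls shows that the two runs coincide with probability $1-o(1)$.

**The sample does not identify the trap.** Define the *type* of a transition to consist of its starting block (or $s_\circ$), its action, its reward, and whether a jump occurred. The law of the types is the same for both choices of the trap.

With probability $1-o(1)$, all block states drawn as starting points, entry points or jump destinations are distinct. The random class assignment makes the law of the sample invariant under permutations of each block. Given the types and distinctness, these states therefore form a uniform tuple of distinct states in the prescribed blocks. So the laws of the sample under the two choices of the trap are at total variation distance $o(1)$.

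**Conclusion.** The blind run depends only on the sample and the learner's randomness. Its policy therefore enters the trap with average probability at least $1/2-o(1)$, and so does the policy of the actual run. For large $S$ this probability is at least $1/3$. By (12), the expected loss is at least

$$
\frac{H\epsilon}{21}\ge\frac{H\epsilon_0}{42}\ge\frac H{600}\min\Big\{1,\ 2^m\delta,\ \frac{H\zeta}m\Big\}.\qquad∎
$$
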